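# Sharp Convergence Rates of the Stochastic Balanced Primal–Dual Algorithm for Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of the stochastic balanced primal–dual algorithm (S-BALPA) for minimizing $f(x)+r(Bx)$ under linear equality constraints, where $f$ is smooth and $\mu$-strongly convex, $r$ is convex and $\|B\|\le b$. The error is the objective gap plus the constraint violation at the uniform average of $K$ iterates. For stepsizes $1/(\beta_0+\eta k)$, it equals $K^{-\theta+o(1)}$ with an explicit exponent $\theta$. This disproves the $O(\ln K/K)$ bound stated for the method: the stepsizes prescribed there give $\theta\le 2/(1+b^2)$, with equality when $b^2\ge3$. Whenever $\theta<1$, the multipliers can be unbounded on a noise-free scalar quadratic problem. Retuning does not remove the dependence on $B$. For $b\ge1$, every nonincreasing schedule has worst-case error at least of order $(1+b^2)\ln K/(\mu K)$ for infinitely many $K$, and this order in $b$ and $K$ is attained. In contrast, keeping the stepsize of the auxiliary variable $y=Bx$ constant gives $O(\ln K/K)$, with stepsizes and leading term independent of $B$.

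**Key words:** Composite optimization, primal–dual algorithm, stochastic algorithms, lower bounds, frequency-domain analysis.

## 1 Introduction

This paper studies the composite problem
$$\min_{x\in\mathbb R^n}\ f(x)+r(Bx)\quad\text{subject to}\quad Dx=d, \tag{1}$$
where $B\in\mathbb R^{p_1\times n}$ and $D\in\mathbb R^{p_2\times n}$. The function $f$ is accessed through stochastic gradients, and $r$ through its proximal mapping.

Guo, Cao, Shi and Yang [1] proposed BALPA and its stochastic version S-BALPA for (1). Both introduce a variable $y=Bx$ and solve a linear system in the dual update, so that the stepsize condition involves neither $B$ nor $D$. For strongly convex $f$, Corollary 1 of [1] states an $O(\ln K/K)$ rate with stepsizes that do not depend on these matrices. We show that this statement is false, find the true exponent, and determine how much any other schedule can recover. Table 1 summarizes the results.

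**Table 1.** Worst-case normalized error for $\|B\|\le b$ ($\alpha_k$ and $\tau_k$ are the stepsizes of $x$ and $y$).

| Stepsizes | Error at the uniform average | Source |
|---|---|---|
| $\alpha_k=\tau_k=1/(c+\mu(k+1))$ | $O(\ln K/K)$ for every $b$ (disproved here) | [1] |
| $\alpha_k=\tau_k=1/(\beta_0+\eta k)$ | $K^{-\theta+o(1)}$ | Theorem 1 |
| Best nonincreasing $\alpha_k=\tau_k$, $b\ge1$ | Order $(1+b^2)\ln K/K$, as a limit superior | Theorem 2 |
| $\alpha_k=1/(\beta_0+\mu k)$, $\tau_k$ constant | At most $(1+o(1))\ln K/(\mu K)$ | Theorem 3 |

### 1.1 Related Work

BALPA combines the balanced dual update of He and Yuan [2] with a correction step of the type in [3]. Related splittings with variance-reduced gradients are analyzed in [4], and recent ergodic bounds for deterministic primal–dual methods appear in [5]. The stochastic method of [6] tunes its stepsizes to the linear operator. Stochastic ADMM [7] attains $O(\ln K/K)$ under strong convexity by shrinking only the stepsize of the variable whose gradient is sampled. Our Theorem 3 carries that device over to S-BALPA.

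For stochastic gradient descent, a $1/k$ stepsize based on an overestimated modulus can give an arbitrarily slow polynomial rate [8], and uniform averaging can cost a factor $\ln K$ [9]. Both effects reappear below. Exact last-iterate bounds for the proximal version are given in [10]. These methods have no dual variable. In S-BALPA, the dual variable creates a further regime, in which the iterates oscillate and the multipliers grow. We know of no earlier analysis of that regime.

Our upper bound uses a correlation inequality of Zames–Falb type [11]; see [12] for such inequalities in optimization. Our linear examples use the Levinson-type argument of Benzaid and Lutz [13].

### 1.2 Our Contributions

First, we find the exact worst-case exponent of S-BALPA for all admissible stepsizes $1/(\beta_0+\eta k)$. It is
$$\theta=\min\Big\{1,\ \frac{2\mu}{\eta(1+b^2)},\ \frac12+\frac{\mu_1}{\eta}\Big\},$$
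where $\mu_1$ is the minimum of an explicit function on $[0,1]$. The upper bound is uniform over the dimension, the constraint matrix and all convex $r$. Its proof shows that, at every frequency, a nonsmooth $r$ cannot produce faster growth than a scalar linear example.

Second, we give a lower bound for every nonincreasing schedule, including schedules tuned to $b$. For the uniform average and $b\ge1$, neither the factor $\ln K$ nor the factor $1+b^2$ can be removed.

Third, we show that the factor $1+b^2$ disappears once $x$ and $y$ have separate stepsizes.

### 1.3 Notations and Organization

We write $\|z\|_H^2=\langle z,Hz\rangle$. For random vectors, $|z|^2=\mathbb E\|z\|^2$ and $|z|_H^2=\mathbb E\|z\|_H^2$. The relation $a_k\asymp a_k'$ means that the ratio stays between two positive constants for large $k$.

Section 2 describes the algorithm and the error measure. Section 3 states the results, Section 4 evaluates the exponent, and Section 5 concludes. All proofs are in the appendices.

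## 2 Algorithm Description

Put $X=(x,y)$, $\Phi(X)=f(x)+r(y)$, $AX=(Dx,Bx-y)$ and $\bar d=(d,0)$. Then (1) is the minimization of $\Phi$ subject to $AX=\bar d$. The multiplier is $\Lambda$, and $\nu$ is its block for the constraint $Bx=y$. The case $p_2=0$ is allowed.

**Assumption 1.** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$. The function $r$ is proper, closed and convex. The Lagrangian $\Phi(X)+\langle\Lambda,AX-\bar d\rangle$ has a saddle point $(X^*,\Lambda^*)$.

**Assumption 2.** The gradient error $\xi_k=g^k-\nabla f(x^k)$ has mean zero given the past, and $|\xi_k|^2\le\sigma^2$.

### 2.1 Balanced Primal–Dual Algorithm with Two Stepsizes

Fix $\alpha,\gamma>0$ and let $Q=\gamma^{-1}I+\alpha AA^{\mathsf T}$. Throughout, the stepsizes are deterministic, $\alpha_k,\tau_k\in(0,\alpha]$, the sequence $\alpha_k$ is nonincreasing, and $\alpha_0<1/L$. Write $\beta_k=1/\alpha_k$ and $T_k=\operatorname{diag}(\alpha_kI,\tau_kI)$.

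**Algorithm 1.** Choose $X^0$, set $\Lambda^0=0$, and iterate
$$\begin{aligned}
\bar x^k&=x^k-\alpha_k\big((A^{\mathsf T}\Lambda^k)_x+g^k\big),\qquad \bar y^k=\operatorname{prox}_{\tau_kr}(y^k+\tau_k\nu^k),\\
\Lambda^{k+1}&=\Lambda^k+Q^{-1}(A\bar X^k-\bar d),\\
X^{k+1}&=\bar X^k-T_kA^{\mathsf T}(\Lambda^{k+1}-\Lambda^k).
\end{aligned}\tag{2}$$

S-BALPA is the case $\tau_k=\alpha_k$.

### 2.2 Worst-Case Error

Following [1], let $\tilde X^K=\frac1K\sum_{k<K}\bar X^k$ and $\rho=\max\{1+\|\Lambda^*\|,2\|\Lambda^*\|\}$, and define
$$\mathrm{Err}_K=\mathbb E\big[\Phi(\tilde X^K)-\Phi(X^*)+\rho\|A\tilde X^K-\bar d\|\big].\tag{3}$$
For $\beta_k=c+\mu(k+1)$ with $c>1+L$, Corollary 1 of [1] asserts that
$$2\,\mathrm{Err}_K\le\frac{\sigma^2\ln K}{\mu K}+\frac{c\|X^0-X^*\|^2+\rho^2\|Q\|}{K}.\tag{4}$$
Its proof applies strong convexity to the whole vector $X$, although $f$ does not depend on $y$.

An *instance* consists of data satisfying Assumptions 1 and 2, a saddle point and an initial point. For $b>0$, define
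$$\mathcal C=\|X^0-X^*\|^2+\rho^2\|Q\|+\sigma^2,\qquad \mathcal E_K(b)=\sup\frac{\mathrm{Err}_K}{\mathcal C}.$$
The supremum is over all instances, in all dimensions, with the given $\mu,L$ and with $\|B\|\le b$. Inequality (4) would imply $\mathcal E_K(b)=O(\ln K/K)$.

## 3 Convergence Analysis

Subscripts denote deviations from the saddle point:
$$u_k=(x_k,y_k)=X^k-X^*,\qquad \bar u_k=(\bar x_k,\bar y_k)=\bar X^k-X^*,\qquad \lambda_k=\Lambda^k-\Lambda^*.$$
The functions
$$f_0(x)=f(x^*+x)-f(x^*)-\langle\nabla f(x^*),x\rangle,\qquad r_0(y)=r(y^*+y)-r(y^*)-\langle\nu^*,y\rangle$$
are nonnegative and vanish at zero. Put $G(u)=f_0(x)+r_0(y)$, $p_k=\bar u_k-u_k$ and $q_k=\lambda_{k+1}-\lambda_k$. By (2), there is $w_k\in\partial r_0(\bar y_k)$ such that
$$p_k=-T_k\big(A^{\mathsf T}\lambda_k+(\nabla f_0(x_k)+\xi_k,\ w_k)\big),\quad Qq_k=A\bar u_k,\quad u_{k+1}=\bar u_k-T_kA^{\mathsf T}q_k.\tag{5}$$
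Let $\Delta_k=\mathbb E\langle w_k,\bar y_k\rangle$. Convexity gives $\Delta_k\ge\mathbb E\,r_0(\bar y_k)\ge0$.

**Lemma 1.** *Let $I_k=|u_{k+1}|^2_{T_k^{-1}}+|\lambda_{k+1}|_Q^2-|u_k|^2_{T_k^{-1}}-|\lambda_k|_Q^2$ and $J_k=Q-AT_kA^{\mathsf T}\succ0$. Then*
$$I_k=-2\mathbb E\langle\nabla f_0(x_k),\bar x_k\rangle-2\Delta_k-|p_k|^2_{T_k^{-1}}-|q_k|^2_{J_k}+2\alpha_k|\xi_k|^2,\tag{6}$$
$$I_k\le-2\mathbb Ef_0(\bar x_k)-2\Delta_k-\mu|x_k|^2-(1-\alpha_kL)|p_k|^2_{T_k^{-1}}-|q_k|^2_{J_k}+2\alpha_k\sigma^2.\tag{7}$$
*Moreover, with $\tilde u=\tilde X^K-X^*$,*
$$\mathbb EG(\tilde u)+\mathbb E\|A\tilde u\|\le\mathrm{Err}_K\le\frac1K\Big(\sum_{k<K}\mathbb EG(\bar u_k)+\tfrac12|\lambda_K|_Q^2+2\rho^2\|Q\|\Big).\tag{8}$$

*Proof:* See Appendix A. ∎

### 3.1 Exact Exponent of S-BALPA

In this subsection, $\tau_k=\alpha_k$ and $\beta_k=\beta_0+\eta k$ with $\eta>0$. The schedule of [1] has $\eta=\mu$. For $s\in[0,1]$, define
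$$\varphi(s)=\frac{\gamma s}{1+\alpha\gamma s},\qquad m(s)=\varphi(s)+\frac{\mu(1-s)^2}{(1-s)^2+b^2}.$$
Set
$$\mu_0=m(0)=\frac{\mu}{1+b^2},\qquad \bar\gamma=m(1)=\frac{\gamma}{1+\alpha\gamma},\qquad \mu_1=\min_{0\le s\le1}m(s),$$
$$\theta=\min\Big\{1,\ \frac{2\mu_0}{\eta},\ \frac12+\frac{\mu_1}{\eta}\Big\}.\tag{9}$$

The second term of (9) describes a drift along $y=Bx$, where the curvature can be as small as $\mu_0$. The third describes an oscillation between $X$ and $\Lambda$. As $\beta_k$ increases, the energy
$$V_k=\beta_k|u_k|^2+|\lambda_k|_Q^2$$
receives an input proportional to its primal part. In an oscillation, only half of the energy is primal, which explains the term $1/2$. The next lemma shows that no convex $r$ produces faster growth.

**Lemma 2.** *For each $\varepsilon>0$ there is $M$, depending only on $\varepsilon,b,\mu,L,\alpha,\gamma,\beta_0,\eta$, with the following property. For every instance with $\|B\|\le b$, every $K\ge M$ and $N=\lceil K^{2/3}\rceil$,*
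$$V_{K+N}\le\Big(1+(1-\theta+\varepsilon)\frac NK\Big)V_K+M\sigma^2\frac NK.\tag{10}$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *For S-BALPA with $\beta_k=\beta_0+\eta k$,*
$$\lim_{K\to\infty}\frac{\ln\mathcal E_K(b)}{\ln K}=-\theta.$$
*In particular, $\mathcal E_K(b)=K^{-1+o(1)}$ if and only if $\eta\le2\mu_1$. Also, for every $\varepsilon>0$, the last iterate satisfies $|X^K-X^*|^2=O(\mathcal CK^{-\theta+\varepsilon})$, uniformly over instances with $\|B\|\le b$.*

*Proof:* See Appendices C and D. ∎

When the third term of (9) is the smallest, the instance attaining the lower bound depends on $K$. The failure of (4) is already visible on fixed instances.

**Corollary 1.** *For S-BALPA with $\beta_k=\beta_0+\eta k$, there are noise-free instances with $n=p_1=1$, $B=b$, quadratic $f$ and linear $r$ that behave as follows.*

1. *If $\eta>2\mu_0$, one without equality constraints has $\mathrm{Err}_K\ge c_1K^{-2\mu_0/\eta}$ for some $c_1>0$ and all large $K$.*
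2. *If $\eta>2\mu_1$, one with a single equality constraint has $\limsup_k k^{-c_2}\|\Lambda^k\|>0$ for some $c_2>0$.*

*Proof:* See Appendix D. ∎

Part 1 contradicts (4) for every $b>1$ and every $\gamma>0$.

### 3.2 Arbitrary Schedules and Separate Stepsizes

The next result covers every schedule fixed in advance, even one that depends on $b$.

**Theorem 2.** *Let $b\ge1$. For S-BALPA with any nonincreasing schedule as in Section 2.1,*
$$\limsup_{K\to\infty}\frac{K\,\mathcal E_K(b)}{\ln K}>2^{-15}\,\frac{1+b^2}{\mu}.$$
*Conversely, the limit superior is at most $2/\eta$ for the schedule $\beta_k=\beta_0+\eta k$ with $\beta_0\ge2/\alpha$ and*
$$\frac1\eta=\max\Big\{\frac{2(1+2b^2)}{\mu},\ 4\big(\bar\gamma^{-1}+\alpha b^2\big)\Big\}.$$

*Proof:* See Appendix E. ∎

Thus, for fixed $\mu,\alpha,\gamma$, the best leading constant has order $1+b^2$. No single schedule gives $\mathcal E_K(b)=O(\ln K/K)$ for all $b$. This obstruction comes from using the same stepsize for $x$ and $y$.

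**Theorem 3.** *Run Algorithm 1 with $\beta_k=\beta_0+\mu k$ and a constant $\tau_k=\tau\in(0,\alpha]$. For every instance and every $K\ge1$,*
$$\mathrm{Err}_K\le\frac{\sigma^2(1+\ln K)}{\mu K}+\frac{\beta_0\|x^0-x^*\|^2+\tau^{-1}\|y^0-y^*\|^2+5\rho^2\|Q\|}{2K}.$$

*Proof:* See Appendix F. ∎

This variant has the same cost per iteration as S-BALPA and uses the same matrix $Q$.

## 4 Numerical Examples

Since $\varphi$ is concave, $m(s)\ge\bar\gamma s+\mu_0(1-s)^2$. Hence $\mu_1=\mu_0$ if $\bar\gamma\ge2\mu_0$, and otherwise
$$\bar\gamma-\frac{\bar\gamma^2}{4\mu_0}\le\mu_1\le\bar\gamma.$$
Table 2 is computed from these bounds and (9); it involves no simulation.

**Table 2.** The exponent $\theta$ for $\eta=\mu$. The bound (4) would require $\theta=1$ throughout.

| | $b=1/2$ | $b=1$ | $b=2$ | $b=3$ | $b=10$ |
|---|---|---|---|---|---|
| $\bar\gamma=\mu$ | $1$ | $1$ | $2/5$ | $1/5$ | $2/101$ |
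| $\bar\gamma=\mu/10$ | $[0.596,\,0.6]$ | $[0.595,\,0.6]$ | $2/5$ | $1/5$ | $2/101$ |

For $b^2\ge3$, the exponent is $2/(1+b^2)$ regardless of $\gamma$. For small $b$, a small dual stepsize brings it close to $1/2$.

## 5 Conclusion

The stepsize condition of S-BALPA is independent of $B$, but its rate under strong convexity is not. We have determined the exact exponent for stepsizes $1/(\beta_0+\eta k)$ and the best leading order over all nonincreasing schedules. A constant stepsize for $y$ restores a leading term independent of $B$. The constants in Theorem 1 come from a compactness argument and are not explicit, and Theorem 2 concerns the uniform average only.

## Appendix A: Proof of Lemma 1

Let $z_k=(\nabla f_0(x_k)+\xi_k,w_k)$. By (5),
$$\begin{aligned}
\|\bar u_k\|^2_{T_k^{-1}}-\|u_k\|^2_{T_k^{-1}}&=-2\langle A\bar u_k,\lambda_k\rangle-2\langle\bar u_k,z_k\rangle-\|p_k\|^2_{T_k^{-1}},\\
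\|u_{k+1}\|^2_{T_k^{-1}}-\|\bar u_k\|^2_{T_k^{-1}}&=-2\|q_k\|_Q^2+\|q_k\|^2_{AT_kA^{\mathsf T}},\\
\|\lambda_{k+1}\|_Q^2-\|\lambda_k\|_Q^2&=2\langle A\bar u_k,\lambda_k\rangle+\|q_k\|_Q^2.
\end{aligned}$$
Adding these and using $\mathbb E\langle\xi_k,\bar x_k\rangle=-\alpha_k|\xi_k|^2$ gives (6). Smoothness and strong convexity give
$$\langle\nabla f_0(x_k),\bar x_k\rangle\ge f_0(\bar x_k)+\tfrac\mu2\|x_k\|^2-\tfrac L2\|\bar x_k-x_k\|^2,$$
which yields (7).

The optimality conditions imply
$$\mathrm{Err}_K=\mathbb E\big[G(\tilde u)-\langle\Lambda^*,A\tilde u\rangle+\rho\|A\tilde u\|\big].$$
The left inequality of (8) follows from $\rho\ge1+\|\Lambda^*\|$. For the right one, note that $A\tilde u=Q(\lambda_K-\lambda_0)/K$ and $\|\lambda_0\|=\|\Lambda^*\|\le\rho/2$. The last two terms are therefore at most
$$\frac{3\rho\|Q\|^{1/2}}{2K}\big(|\lambda_K|_Q+|\lambda_0|_Q\big)\le\frac1K\Big(\tfrac12|\lambda_K|_Q^2+2\rho^2\|Q\|\Big).$$
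Convexity of $G$ completes the proof. ∎

We will also use
$$\alpha AA^{\mathsf T}\prec Q,\qquad \alpha A^{\mathsf T}Q^{-1}A\prec I,\qquad \|z_\nu\|^2\le(\bar\gamma^{-1}+\alpha b^2)\|z\|^2_{Q^{-1}},\tag{A1}$$
where $z_\nu$ is the $\nu$-block of $z$. The last bound follows from Cauchy–Schwarz, because the corresponding diagonal block of $Q$ is $\bar\gamma^{-1}I+\alpha BB^{\mathsf T}$.

## Appendix B: Proof of Lemma 2

We have $V_{k+1}-V_k=I_k+\eta|u_{k+1}|^2$. By (7),
$$V_{k+1}\le(1+\eta\alpha_k)(V_k+2\alpha_k\sigma^2).\tag{B1}$$
Suppose that the lemma fails for some $\varepsilon$. For each $M=1,2,\dots$, choose an instance and $K\ge M$ violating (10). All asymptotic notation refers to this sequence.

Put $h=\alpha_K^{1/2}$. Then $Nh^2\to0$, and $\alpha_k/h^2\to1$ uniformly for $K\le k\le K+N$. Sums below run over $K\le k<K+N$. Inner products include the expectation and are conjugate-linear in the first argument.

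**Step 1: Normalization.** By (B1),
$$V_l\le V_k+O(Nh^2)(V_k+\sigma^2)\qquad(K\le k\le l\le K+N).$$
The failure of (10) therefore forces $\sigma^2=o(V_K)$. The relations used below are homogeneous, so divide all vectors by $V_K^{1/2}$. Then $V_K=1<V_{K+N}$ and $\sigma=o(1)$, and $V_k=1+o(1)$ uniformly on the block.

Since $u_{k+1}=(I-\alpha_kA^{\mathsf T}Q^{-1}A)\bar u_k$, (A1) gives, uniformly on the block,
$$|u_k|+|\bar u_k|+|q_k|_Q+|A^{\mathsf T}q_k|=O(h),\qquad |\lambda_k|_Q+|A^{\mathsf T}\lambda_k|=O(1).$$
Summing (7) gives
$$\sum\Delta_k=O(Nh^2),\qquad \sum|p_k|^2=O(Nh^4).\tag{B2}$$
Let $v_k=\bar u_k/h$. By (5),
$$\frac{v_k-v_{k-1}}h=\frac{p_k}{h^2}+O(h),\qquad \frac{p_k}{h^2}=-A^{\mathsf T}\lambda_k-(0,w_k)+o(1),\qquad Q\frac{q_k}h=Av_k.$$
The first relation holds for $k>K$. The error in the second tends to zero in the norm $(N^{-1}\sum|\cdot|^2)^{1/2}$. In that norm, $p_k/h^2$ and $w_k$ are bounded.

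**Step 2: Fourier transform.** Let $\ell=\lceil K^{7/12}\rceil$, so that $\ell h\to\infty$ and $\ell/N\to0$. Define the taper
$$\chi_k=\min\{1,\ (k-K-1)_+/\ell,\ (K+N-1-k)_+/\ell\}.$$
For a sequence $a_k$, let
$$\hat a(\omega)=\Big(\frac h{2\pi N}\Big)^{1/2}\sum\chi_ka_k\exp(-ih\omega k)\qquad(|\omega|\le\pi/h),$$
and set $\hat a=0$ elsewhere. Then $\int|\hat a|^2d\omega=N^{-1}\sum\chi_k^2|a_k|^2$. Write $\hat v=(\hat x,\hat y)$.

The increments of $\chi$ are $o(h)$. Hence, with errors measured in $L^2(\mathbb R)$,
$$\frac{1-\exp(-ih\omega)}h\,\hat v=\widehat{p/h^2}+o(1),\qquad \frac{\exp(ih\omega)-1}h\,\hat\lambda=\widehat{q/h}+o(1),\tag{B3}$$
where the second error is in the $Q$-norm. Both multipliers have modulus at least $2|\omega|/\pi$ for $|\omega|\le\pi/h$, so
$$\int(1+\omega^2)\big(|\hat v|^2+|\hat\lambda|_Q^2\big)\,d\omega+\int|\hat w|^2\,d\omega=O(1).\tag{B4}$$
On every bounded interval, the multipliers converge uniformly to $i\omega$. Thus, locally in $L^2$,
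$$i\omega\hat v=-A^{\mathsf T}\hat\lambda-(0,\hat w)+o(1),\qquad i\omega Q\hat\lambda=A\hat v+o(1),\tag{B5}$$
where the second error is in the $Q^{-1}$-norm. Pairing the first relation with $\hat v$ and using the second gives, locally in $L^1$,
$$\langle\hat y,\hat w\rangle=i\omega\big(|\hat\lambda|_Q^2-|\hat v|^2\big)+o(1).\tag{B6}$$

The $\nu$-block of $Q\hat\lambda$ is $\bar\gamma^{-1}\hat\nu+\alpha B(A^{\mathsf T}\hat\lambda)_x$. The first relation in (B5) gives $\hat\nu=i\omega\hat y+\hat w+o(1)$ and $(A^{\mathsf T}\hat\lambda)_x=-i\omega\hat x+o(1)$. Substituting in the second relation and using (A1), we obtain, locally in $L^2$,
$$(1-\omega^2/\bar\gamma)\,\hat y+i\omega\bar\gamma^{-1}\hat w=(1-\alpha\omega^2)B\hat x+o(1).\tag{B7}$$

**Step 3: Orthogonality.** We claim that the complex measures $\langle\hat w,\hat y\rangle\,d\omega$ converge weakly to zero. For an integer $j$, put
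$$C(j)=\frac1{Nh}\sum_k\chi_k\chi_{k+j}\langle w_k,\bar y_{k+j}\rangle=\int\exp(ih\omega j)\langle\hat w,\hat y\rangle\,d\omega.$$
The subgradient inequality and $r_0\ge0$ give $\langle w_k,\bar y_l\rangle\le\Delta_k+\Delta_l$. By (B2), $C(j)\le O(h)$ uniformly in $j$.

By (B6), the real part of $\langle\hat w,\hat y\rangle$ tends to zero locally in $L^1$. By (B4), the integral of $|\hat w||\hat y|$ over $|\omega|>\Omega$ is $O(1/\Omega)$, so this convergence holds in $L^1(\mathbb R)$. Since $C$ is real,
$$C(j)+C(-j)=2\int\cos(h\omega j)\operatorname{Re}\langle\hat w,\hat y\rangle\,d\omega=o(1)$$
uniformly in $j$. Together with the one-sided bound, this gives $\sup_j|C(j)|\to0$.

For real $t$, take $j=\lfloor t/h\rfloor$. As $\int|\omega||\hat w||\hat y|\,d\omega=O(1)$, the Fourier transform of the measure at $t$ is $C(j)+O(h)$, which tends to zero. The measures are bounded and tight, so the claim follows.

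**Step 4: Limit measures.** By (B4), along a subsequence the measures $|\hat x|^2d\omega$, $|\hat y|^2d\omega$ and $|\hat\lambda|_Q^2d\omega$ converge weakly, without loss of mass, to $P_x$, $P_y$ and $P_\lambda$. Put $P=P_x+P_y$ and $\varrho=dP_x/dP$. Step 1, (B6) and Step 3 imply
$$(P+P_\lambda)(\mathbb R)=1,\qquad P_\lambda=P\ \text{ on }\mathbb R\setminus\{0\}.\tag{B8}$$
Pair (B7) with $\hat y$, integrate against a nonnegative continuous function of compact support, and use Step 3. For every $t>0$, this gives the inequality of measures
$$(1-\omega^2/\bar\gamma)P_y\le\tfrac b2|1-\alpha\omega^2|\,(tP_x+t^{-1}P_y).$$
If $\omega^2<\bar\gamma$, write $\omega^2=\varphi(s)$ with $s\in[0,1)$. Then $(1-\omega^2/\bar\gamma)/(1-\alpha\omega^2)=1-s$. Taking densities and the infimum over rational $t$ gives $(1-s)(1-\varrho)\le b\sqrt{\varrho(1-\varrho)}$. Therefore
$$\varrho\ge\frac{(1-s)^2}{(1-s)^2+b^2}\qquad P\text{-almost everywhere on }\{\omega^2<\bar\gamma\}.$$
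Since $\bar\gamma\ge\mu_1$, we conclude that $\omega^2+\mu\varrho\ge\mu_1$ holds $P$-almost everywhere. Also, $\mu\varrho(0)\ge\mu_0$ if $P(\{0\})>0$.

**Step 5: Energy balance.** In (6), use $\Delta_k\ge0$ and $\langle\nabla f_0(x_k),\bar x_k\rangle\ge\mu|x_k|^2-L|x_k||p_k|$. Step 1 gives
$$\frac{V_{K+N}-1}{Nh^2}\le\frac1N\sum\Big(\eta|v_k|^2-2\mu|\bar x_k/h|^2-|p_k/h^2|^2-|q_k/h|_Q^2\Big)+o(1).$$
The left side exceeds $\eta(1-\theta+\varepsilon)$, because (10) fails. Inserting $\chi_k^2$ changes the averages of the first two terms by $o(1)$. By (B3), the averages of $|p_k/h^2|^2$ and $|q_k/h|_Q^2$ have limits inferior at least $\int\omega^2dP$ and $\int\omega^2dP_\lambda$. Using (B8), Step 4 and (9), we obtain
$$\begin{aligned}
\eta(1-\theta+\varepsilon)&\le\int(\eta-2\mu\varrho-2\omega^2)\,dP\\
&\le(\eta-2\mu_0)P(\{0\})+(\eta-2\mu_1)P(\mathbb R\setminus\{0\})\\
&\le\eta(1-\theta)\big(P(\{0\})+2P(\mathbb R\setminus\{0\})\big)\le\eta(1-\theta).
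\end{aligned}$$
This is a contradiction. ∎

## Appendix C: Scalar Instances

Throughout this appendix, $\tau_k=\alpha_k$. A *scalar instance* has $n=p_1=1$, $p_2\le1$, $f_0(x)=\mu x^2/2$ and $r_0(y)=\kappa y^2/2$ with $\kappa\ge0$.

Any initial deviation $(u_0,\lambda_0)$ is compatible with $\Lambda^0=0$. To realize it, take $X^*=0$, $d=0$, $\Lambda^*=-\lambda_0$, and
$$f(x)=f_0(x)-(A^{\mathsf T}\Lambda^*)_x\,x,\qquad r(y)=r_0(y)+\nu^*y.$$
Without noise, each step of (5) is an invertible linear map, by (A1) and $\alpha_k\mu<1$. We may therefore prescribe $(u_k,\lambda_k)$ at any one index $k$.

Define $A_0=(b,\,-1)$, $A_1=(0,\,-1)$ and, for $0<s<1$,
$$A_s=\begin{pmatrix}\delta&0\\ b&-1\end{pmatrix},\qquad \delta^2=s+\frac{b^2s}{1-s}.$$
In each case, $A_s^{\mathsf T}A_s$ has distinct eigenvalues. The vector
$$v=\frac{(1-s,\ b)}{\sqrt{(1-s)^2+b^2}}$$
is a unit eigenvector with eigenvalue $s$. Put $H=\operatorname{diag}(\mu,\kappa)$.

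**Lemma 3.** *Let $A=A_s$, $\xi_k=0$ and $\beta_k=\beta_0+\eta k$. Define*
$$e=1-\frac{2v^{\mathsf T}Hv}{\eta}\quad(s=0),\qquad e=\frac12-\frac{\varphi(s)+v^{\mathsf T}Hv}{\eta}\quad(s>0).$$
*The recursion (5) has a complex solution with $\bar u_k=\alpha_k^{1/2}\pi_k(v+o(1))$, where $\pi_k$ is scalar and $|\pi_k|^2\asymp k^e$. If $s=0$, the solution can be taken real, with $\pi_k>0$ for large $k$. If $s>0$, then $\|\lambda_k\|^2\asymp k^e$.*

*Proof:* Put $h_k=\alpha_k^{1/2}$, $\zeta_k=(u_k/h_k,\,Q^{1/2}\lambda_k)$ and $E=Q^{-1/2}A$. Then $E^{\mathsf T}E=\varphi(A^{\mathsf T}A)$. We have $\zeta_{k+1}=F(h_k)\zeta_k$, where $F$ is analytic near zero. Expanding (5), with $h_k/h_{k+1}=(1+\eta h_k^2)^{1/2}$, gives $F(h)=I+hS+h^2\Gamma+O(h^3)$, where
$$S=\begin{pmatrix}0&-E^{\mathsf T}\\E&0\end{pmatrix},\qquad \Gamma=\begin{pmatrix}\frac\eta2I-H-E^{\mathsf T}E&0\\0&-EE^{\mathsf T}\end{pmatrix}.$$
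The matrix $S$ is skew-symmetric with simple eigenvalues. Hence $F(h)$ has an analytic eigenbasis $W(h)$ near zero. If $Sz=i\omega z$ and $\|z\|=1$, the corresponding eigenvalue of $F(h)$ is $1+ih\omega+h^2z^*\Gamma z+O(h^3)$. Its squared modulus is
$$1+h^2(\omega^2+2z^*\Gamma z)+O(h^3).$$

For $s=0$, take $z=(v,0)$; this eigenvalue is real. For $s>0$, take $\omega=\sqrt{\varphi(s)}$ and $z=(v,-iEv/\omega)/\sqrt2$. In both cases, $\omega^2+2z^*\Gamma z=\eta e$. Let $\pi_k$ be the product of this eigenvalue over the indices $k_0,\dots,k-1$, where $k_0$ is large. Since $h_k^2=1/(\eta k)+O(k^{-2})$, we have $|\pi_k|^2\asymp k^e$. The other eigenvalues have exponents $e_l$ in the same sense.

It remains to find a solution with $\zeta_k=\pi_k(z+o(1))$. We follow [13]. The vector $c_k=\pi_k^{-1}W(h_k)^{-1}\zeta_k$ satisfies
$$c_{k+1}=(\Theta_k+R_k)c_k,\qquad \|R_k\|=O(h_k-h_{k+1})=O(k^{-3/2}).$$
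Here $\Theta_k$ is diagonal and fixes the coordinate vector $c_*$ corresponding to $z$. Let $\Psi(k,j)$ be the transition matrix of $\Theta$. Its $l$th entry has modulus comparable to $(k/j)^{(e_l-e)/2}$. Let $\Pi$ project onto the coordinates with $e_l<e$, and consider
$$c_k=c_*+\sum_{j=k_0}^{k-1}\Pi\,\Psi(k,j+1)R_jc_j-\sum_{j\ge k}(I-\Pi)\Psi(k,j+1)R_jc_j.$$
Both kernels are bounded. For large $k_0$, the right side is therefore a contraction on bounded sequences. Its fixed point solves the recursion and tends to $c_*$ by dominated convergence.

Finally, $\bar u_k/h_k=u_k/h_k+O(h_k\|\zeta_k\|)$. Rescale the solution, extend it back to $k=0$, and take its real part when $s=0$. ∎

Averaging can cancel an oscillation. The next lemma prevents this by recording $r_0(\bar y_k)$ in an additional coordinate.

**Lemma 4.** *Consider any schedule and a scalar instance with $\kappa>0$ and $|B|\le b$. Suppose that the $\xi_k$ are independent and identically distributed with finitely many values, possibly only zero. Then*
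$$\mathcal E_K(b)\ge\frac{\kappa}{2K\mathcal C}\sum_{k<K}|\bar y_k|^2.$$

*Proof:* Append a zero row to $B$, and call the new variable $y'$. Replace $r_0$ by the closed convex function
$$r_t(y,y')=\begin{cases}ty',&ty'\ge\kappa y^2/2,\\+\infty,&\text{otherwise},\end{cases}\qquad t>0.$$
Start from $y'=0$ and set the new components of the saddle point to zero. This is valid because $r_t\ge0=r_t(0)$. The matrix $Q$ gains a decoupled diagonal entry $\bar\gamma^{-1}$, and $\|B\|$, $\|Q\|$ and $\mathcal C$ are unchanged.

For a bounded input $(a,a')$ and large $t$, the proximal point of $\alpha_kr_t$ has $y'=\kappa y^2/(2t)$, where $y$ minimizes
$$\frac{\kappa y^2}2+\frac{(y-a)^2+(\kappa y^2/(2t)-a')^2}{2\alpha_k}.$$
As $t\to\infty$, this point converges to $(\operatorname{prox}_{\alpha_kr_0}(a),0)$, uniformly on bounded sets. By induction, the first $K$ iterates converge to those of the scalar instance, for each of the finitely many noise sequences.

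The function $r_t$ is linear on its convex domain. Its value at the averaged iterate is therefore the average of its values, which is at least $\frac{\kappa}{2K}\sum_{k<K}\bar y_k^2$. Apply (8) and let $t\to\infty$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

**Upper bounds.** Fix $\varepsilon>0$, take $M$ from Lemma 2, and put $U_k=V_k+M\sigma^2/\varepsilon$. For all sufficiently large $K$,
$$U_{K+N}\le\Big(1+(1-\theta+\varepsilon)\frac NK\Big)U_K\le\Big(\frac{K+N}K\Big)^{1-\theta+2\varepsilon}U_K.$$
Multiply over consecutive blocks. Use (B1) for the initial steps and inside each block. Since $V_0\le(\beta_0+1)\mathcal C$, we obtain $V_k=O(\mathcal Ck^{1-\theta+2\varepsilon})$. This proves the last-iterate bound. Summing (7) gives
$$2\sum_{k<K}\mathbb EG(\bar u_k)\le V_0+\eta\sum_{k<K}|u_{k+1}|^2+2\sigma^2\sum_{k<K}\alpha_k=O(\mathcal CK^{1-\theta+2\varepsilon}).$$
By (8), $\mathcal E_K(b)=O(K^{-\theta+2\varepsilon})$.

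**Corollary 1.** For part 1, apply Lemma 3 with $s=0$ and $\kappa=0$. Then $\bar x_k\asymp k^{-\mu_0/\eta}$, and this sequence is eventually positive. Since $\mu_0/\eta<1/2$, its average has order $K^{-\mu_0/\eta}$. By (8), $\mathrm{Err}_K\ge c_1K^{-2\mu_0/\eta}$ for large $K$.

For part 2, use continuity to choose $s\in(0,1)$ with $m(s)<\eta/2$. Lemma 3 with $\kappa=0$ gives $\|\lambda_k\|^2\asymp k^{1/2-m(s)/\eta}$. The real or the imaginary part of this solution has the stated growth, with $c_2=1/4-m(s)/(2\eta)$.

**Lower bounds.** Apply Lemma 4 with $A=A_0$, $\kappa=\mu$, $u_0=(0,1)$, $\lambda_0=0$ and no noise. Since $\bar y_0\ne0$, it gives $\mathcal E_K(b)=\Omega(1/K)$. This settles the case $\theta=1$. If $\theta=2\mu_0/\eta<1$, use part 1 of Corollary 1.

In the remaining case, $\theta=1/2+\mu_1/\eta$ is smaller than both $1$ and $2\mu_0/\eta$. It is then smaller than their mean, so $\mu_1<\mu_0$, and $m$ attains its minimum at some $s>0$. For any $\kappa>0$, Lemma 3 gives a complex solution with
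$$\sum_{k<K}\|\bar y_k\|^2=\Omega(K^e),\qquad e\ge1-\theta-\kappa/\eta.$$
For each $K$, its real or imaginary part carries at least half of this sum. Lemma 4 gives $\mathcal E_K(b)=\Omega(K^{-\theta-\kappa/\eta})$. As $\kappa>0$ is arbitrary, the limit in Theorem 1 follows. The criterion $\eta\le2\mu_1$ follows from (9) and $\mu_1\le\mu_0$. ∎

## Appendix E: Proof of Theorem 2

Let $S_K=\sum_{k<K}\alpha_k$. Consider a noise-free scalar instance with $A=(B,-1)$, and put $E_k=\|u_k\|^2+\alpha_k\|\lambda_k\|_Q^2$. By (7), (5) and (A1),
$$E_{k+1}\le\|u_{k+1}\|^2+\alpha_k\|\lambda_{k+1}\|_Q^2\le E_k,\qquad \|\bar u_k\|\le3\sqrt{E_k}.\tag{E1}$$
The quantity $z_k=x_k+By_k$ satisfies
$$z_{k+1}=\bar x_k+B\bar y_k=z_k-\alpha_k(\mu x_k+B\kappa\bar y_k).\tag{E2}$$

**Step 1: Small stepsizes.** Suppose that $\limsup S_K/\ln K<1/(4\mu_0)$. Then $\alpha_k=O(\ln k/k)$. Take $B=b$ and $\kappa=0$, and prescribe $u_{k_0}=(1,0)$, $\lambda_{k_0}=0$ at a large index $k_0$.

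By (E1), $\|\lambda_k\|+\|\lambda_{k+1}\|=O(\alpha_k^{-1/2})$ and $x_k=\bar x_k+O(\alpha_k^{1/2})$, with constants independent of $k_0$. Also, $(1+b^2)\bar x_k=z_{k+1}+bQq_k$. Thus (E2) becomes
$$(1+\mu_0\alpha_k)z_{k+1}=z_k-\mu_0bQ\alpha_k(\lambda_{k+1}-\lambda_k)+O(\alpha_k^{3/2}).$$
Let $\pi_k=\prod_{j=k_0}^{k-1}(1+\mu_0\alpha_j)$, so that $\pi_k\le k^{1/4}$ for large $k_0$. Multiply by $\pi_k$ and sum by parts. Using $(\alpha_k-\alpha_{k+1})/\sqrt{\alpha_k}\le2(\sqrt{\alpha_k}-\sqrt{\alpha_{k+1}})$, we obtain, for all $K\ge k_0$,
$$\pi_Kz_K-1=O\Big(\sup_{k\ge k_0}k^{1/4}\sqrt{\alpha_k}+\sum_{k\ge k_0}k^{1/4}\big(\sqrt{\alpha_k}-\sqrt{\alpha_{k+1}}+\alpha_k^{3/2}\big)\Big).$$
The right side tends to zero as $k_0\to\infty$, by another summation by parts. Fix $k_0$ so that $z_k\ge k^{-1/4}/2$ for all $k\ge k_0$.

For the average $\tilde u=(\tilde x,\tilde y)$, it follows that
$$(1+b^2)\tilde x-bA\tilde u=\frac1K\sum_{k<K}z_{k+1}=\Omega(K^{-1/4}).$$
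Hence $\tilde x$ or $A\tilde u$ has modulus $\Omega(K^{-1/4})$. By (8), $\mathcal E_K(b)=\Omega(K^{-1/2})$, and the limit superior in the theorem is infinite.

**Step 2: The effect of noise.** Take $B=1$, $\kappa=\mu$, $u_0=0$ and $\lambda_0=0$. Let the $\xi_k$ be independent, with equally likely values $\pm\sigma$, where $\sigma^2=Q=\gamma^{-1}+2\alpha$. Then $\mathcal C=2\sigma^2$.

Let $Y(k,j)$ be the value of $\bar y_k$ along the noise-free trajectory started from $\bar u_j=(1,0)$, $\lambda_j=0$. Linearity, independence and Lemma 4 give
$$K\mathcal E_K(b)\ge\frac\mu4\sum_{j<K}\alpha_j^2\sum_{k=j}^{K-1}Y(k,j)^2.\tag{E3}$$
Along this trajectory, $\lambda_{j+1}=1/Q$ and $u_{j+1}=(1-\alpha_j/Q,\ \alpha_j/Q)$. Hence $E_{j+1}\le2$, $z_{j+1}=1$ and $Y(j+1,j)\ge\alpha_{j+1}/Q$. If $\inf_k\alpha_k>0$, the right side of (E3) grows linearly and we are done. Assume therefore that $\alpha_k\to0$.

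Put $n_j=\lfloor\beta_j/(12\mu)\rfloor$. By (E1) and (E2), $z$ changes by at most $6\mu\alpha_j$ per step. Thus $z_{k+1}\ge1/2$ for $j\le k<j+n_j$. Since $2\bar y_k=z_{k+1}-Qq_k$, (E1) gives
$$2\sum_{k=j}^{j+n_j-1}Y(k,j)\ge\frac{n_j}2-\sqrt{2Q\beta_{j+n_j}}.$$
Call $j$ *good* if $32Q\beta_{j+n_j}\le n_j^2$. For a good index, Cauchy–Schwarz gives
$$\sum_{k=j}^{j+n_j-1}Y(k,j)^2\ge\frac{n_j}{64}\ge\frac{\beta_j}{1536\mu}.$$
By (E3),
$$K\mathcal E_K(b)\ge\frac1{6144}\sum_{j\text{ good},\ j+n_j\le K}\alpha_j.\tag{E4}$$

We bound the terms of $S_K$ omitted from (E4). The indices $j<K$ with $j+n_j>K$ contribute at most $1/(12\mu)$, by monotonicity applied from the first such index. Those with $\beta_j\ge K$ contribute at most $1$.

Every sufficiently large index $j$ that is not good satisfies $\beta_j\ge2$ and $\beta_{j+n_j}\ge\beta_j^{3/2}$. Cover these indices greedily by intervals $[j,j+n_j)$, each starting at the first uncovered one. Each interval contributes at most $1/(12\mu)$, and only $O(\ln\ln K)$ of them start before $\beta_j$ reaches $K$. Therefore
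$$K\mathcal E_K(b)\ge\frac{S_K-O(\ln\ln K)}{6144}.$$
By Step 1, we may assume that $\limsup S_K/\ln K\ge(1+b^2)/(4\mu)$. The lower bound follows, since $4\cdot6144<2^{15}$.

**Step 3: A matching schedule.** For any instance with $\|B\|\le b$, (A1) and $Qq_k=A\bar u_k$ give
$$|u_{k+1}|^2\le|\bar u_k|^2\le(1+2b^2)|\bar x_k|^2+2(\bar\gamma^{-1}+\alpha b^2)|q_k|_Q^2.$$
With the stated $\eta$, it follows that $\eta|u_{k+1}|^2\le\mathbb EG(\bar u_k)+\frac12|q_k|_Q^2$. Also, $J_k\succeq Q/2$ because $\alpha_k\le\alpha/2$. Hence (7) yields
$$V_{k+1}+\mathbb EG(\bar u_k)\le V_k+2\alpha_k\sigma^2.$$
Sum over $k<K$ and use (8), together with $S_K=\eta^{-1}\ln K+O(1)$. ∎

## Appendix F: Proof of Theorem 3

With $\tau_k=\tau$, inequality (7) gives
$$\begin{aligned}
&2\mathbb EG(\bar u_k)+\beta_k|x_{k+1}|^2+\tau^{-1}|y_{k+1}|^2+|\lambda_{k+1}|_Q^2\\
&\qquad\le(\beta_k-\mu)|x_k|^2+\tau^{-1}|y_k|^2+|\lambda_k|_Q^2+2\alpha_k\sigma^2.
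\end{aligned}$$
Since $\beta_{k+1}-\mu=\beta_k$, these inequalities telescope. We have $|\lambda_0|_Q^2\le\rho^2\|Q\|/4$. Also, $\beta_0>L\ge\mu$ gives $\sum_{k<K}\alpha_k\le(1+\ln K)/\mu$. Substitution in (8) proves the theorem. ∎

## References

[1] L. Guo, J. Cao, X. Shi and S. Yang. BALPA: A balanced primal–dual algorithm for nonsmooth optimization with application to distributed optimization. arXiv:2212.02835, version of December 2022.

[2] B. He and X. Yuan. Balanced augmented Lagrangian method for convex programming. arXiv:2108.08554, 2021.

[3] P. Latafat and P. Patrinos. Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators. *Computational Optimization and Applications*, 68, 2017.

[4] A. Salim, L. Condat, K. Mishchenko and P. Richtárik. Dualize, split, randomize: Toward fast nonsmooth optimization algorithms. *Journal of Optimization Theory and Applications*, 195, 2022.

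[5] S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

[6] R. Zhao and V. Cevher. Stochastic three-composite convex minimization with a linear operator. *AISTATS*, 2018.

[7] H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. *ICML*, 2013.

[8] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

[9] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[10] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[11] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

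[12] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

[13] Z. Benzaid and D. A. Lutz. Asymptotic representation of solutions of perturbed systems of linear difference equations. *Studies in Applied Mathematics*, 77, 1987.
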